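# Which monotone operators are sums of potential and cocoercive operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-type inertial methods of Adly, Attouch and Vo apply to operators $A=\nabla f+B$ on a Hilbert space, with $f$ convex and $B$ $\lambda$-cocoercive. We characterize these operators by a cyclic inequality, which has a closed form for bounded linear operators. The property is not local. For $C^1$ operators on $\mathbb R^n$ with a prescribed curl of norm less than $1/(2\lambda)$, local splittings always yield a global one with the same $\lambda$ if and only if the curl is constant. A smooth planar operator can split near every point and have no global splitting at all.

Convergence nevertheless follows from a local hypothesis. Let $A$ be $C^1$, Lipschitz continuous on bounded sets, locally split with constant $\lambda$, and have a zero. With viscous damping $\gamma$ and a single geometric damping $\beta$, the trajectories converge weakly if $\frac34\lambda\gamma^2+\gamma\beta>1$. If $A$ is globally Lipschitz continuous and $\gamma\beta\ge 1-1/\sqrt2$, the factor $\frac34$ can be replaced by $1$, which is optimal. We also obtain an explicit convergence condition for the implicit algorithm.

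## 1 Introduction and preliminary results

Throughout, $\mathcal H$ is a real Hilbert space. Adly, Attouch and Vo [1, 2] solve the monotone equation $A(x)=0$ by inertial methods under the structural hypothesis

$$A=\nabla f+B,\qquad f\text{ convex},\qquad \langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2. \tag{1.1}$$

### 1.1 General presentation

The decomposition (1.1) is not unique, and it enters the damping conditions of [1, 2] only through $\lambda$. When the two geometric damping parameters have the same value $\beta$, the methods themselves invol only the sum $A$. The dynamic is

$$\ddot x+\gamma\dot x+A(x)+\beta\frac{d}{dt}A(x)=0, \tag{DINAM}$$

and its implicit discretization with step $h>0$ is the following.

> **(DINAAM)** Take $x_0,x_1\in\mathcal H$. For $k\ge1$,
> $$y_k=x_k+\frac{x_k-x_{k-1}+h\beta A(x_k)}{1+\gamma h},\qquad x_{k+1}=\Big(I+\frac{h(h+\beta)}{1+\gamma h}A\Big)^{-1}(y_k).$$

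By [1, 2], both converge weakly if $\beta>0$, $\lambda\gamma^2>1+\gamma\beta$ and, for the algorithm, $h$ is small. This raises the following question.

*How can one tell from $A$ alone whether (1.1) holds with a given $\lambda$? Is this a local property, and does convergence require it globally?*

We call a possibly set-valued operator $A$ **$\lambda$-split** if $A\subset\partial f+B$ for some proper lower semicontinuous convex $f$ and some $\lambda$-cocoercive $B:\mathcal H\to\mathcal H$. For continuous $A:\mathcal H\to\mathcal H$, this means that (1.1) holds with $f$ of class $C^1$. We call $A$ **locally $\lambda$-split** if its restriction to some neighborhood of each point is $\lambda$-split.

For differentiable $A$, write $A'(x)=P(x)+K(x)$ with $P$ self-adjoint and $K$ skew-adjoint. We call $K$ the **curl** of $A$.

Theorems 2.1 and 3.1 characterize split operators, and Theorems 4.1 and 4.2 show that the property is not local. Our convergence results use only the pointwise inequality

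$$\langle A'(x)v,v\rangle\ge\lambda\|K(x)v\|^2\qquad\text{for all }x,v\in\mathcal H, \tag{1.2}$$

which every locally $\lambda$-split $C^1$ operator satisfies.

We use three standard facts (see [9, 18]).

* $B$ is $\lambda$-cocoercive if and only if $I-2\lambda B$ is nonexpansive. By the Kirszbraun–Valentine theorem, such a map extends from any subset to $\mathcal H$.
* An operator is cyclically monotone if and only if it is contained in the subdifferential of a proper lower semicontinuous convex function. For a bounded linear operator, this means that it is self-adjoint and positive semidefinite.
* (Opial's argument.) Let $A$ be continuous and monotone, with nonempty zero set $S$. If $A(x(t))\to0$ and $\|x(t)-p\|$ converges for each $p\in S$, then $x(t)$ converges weakly to a point of $S$. The same holds for sequences.

### 1.2 Historical aspects: the potential case

When $B=0$, the recognition problem is solved by Rockafellar's theorem [18]. For $C^1$ operators it also has a local solution: every Jacobian must be self-adjoint and positive semidefinite. We will see that the first solution extends to (1.1) and the second does not. The corresponding dynamic goes back to Alvarez, Attouch, Bolte and Redont [5].

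### 1.3 Historical aspects: the nonpotential case

When $f=0$, the property is again local, since nonexpansiveness is. Thus nonlocality comes from adding the two classes.

Attouch and Maingé [7] studied (DINAM) with $\beta=0$ under (1.1), and found the sharp condition $\lambda\gamma^2>1$. There, as in [1, 2], the decomposition is part of the data. Asplund [6] and Borwein and Wiersma [10] decompose a monotone operator into a subdifferential and an acyclic remainder, without cocoercivity of the remainder. Operator decompositions have recently been used for acceleration by Lee, Ryu and Yun [13]. We know of no earlier characterization of (1.1).

By results of Preiss [17] and McMullen [15], a bounded function on the plane need not be the curl of a Lipschitz field. That obstruction is caused by roughness. Ours is caused by convexity and occurs for smooth curls too.

### 1.4 Link with absolute stability

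Spectral assumptions on a Jacobian give local convergence results, such as those of Azizian et al. [8]. Deducing global convergence from assumptions on all the Jacobians is a problem of absolute stability. In Section 5.2 we use the continuation argument of Megretski and Rantzer [16]. We obtain the integral inequalities it requires by extending a curve to a surface, an idea related to the extension technique for nonlocal operators (see Kwaśnicki [12]).

### 1.5 Contents

Section 2 gives the cyclic criterion and Section 3 its linear form. Section 4 compares local and global splittings. Sections 5 and 6 treat (DINAM) and (DINAAM). Section 7 contains examples, and Section 8 states what remains open.

## 2 A cyclic criterion

For a closed polygon $x_1,\dots,x_m,x_{m+1}=x_1$, set

$$\mathcal T(x_1,\dots,x_m)=\inf_\pi\sum_{i<j}\|\pi_{ij}\|\,\|x_i-x_j\|-\frac12\sum_i\|x_{i+1}-x_i\|^2,$$

where the vectors $\pi_{ij}=-\pi_{ji}\in\mathcal H$ satisfy $\sum_j\pi_{ij}=x_{i+1}-x_i$. The infimum is a transport cost for a vector measure, as studied by Ciosmak [11].

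**Theorem 2.1** *Let $\lambda>0$. An operator $A$ with nonempty graph is $\lambda$-split if and only if, for all $m\ge2$ and all points $(x_1,a_1),\dots,(x_m,a_m)$ of its graph, repetitions being allowed,*

$$\sum_{i=1}^m\langle a_i,x_{i+1}-x_i\rangle\le\frac1{2\lambda}\mathcal T(x_1,\dots,x_m). \tag{2.1}$$

For $m=2$ we have $\mathcal T=0$, and (2.1) is monotonicity. As $\lambda\to+\infty$, it becomes cyclic monotonicity. The theorem also shows that the best constant $\lambda$ is attained whenever it is positive and finite.

**Proof.** *One polygon.* Call $(b_i)$ admissible if $\langle b_i-b_j,x_i-x_j\rangle\ge\lambda\|b_i-b_j\|^2$ for all $i,j$. We claim that

$$\max_{b\text{ admissible}}\ \sum_i\langle b_i,x_{i+1}-x_i\rangle=\frac{\mathcal T}{2\lambda}. \tag{2.2}$$

Write $2\lambda b_i=x_i+n_i$. Admissibility means that $\|n_i-n_j\|\le\|x_i-x_j\|$. For $v\in\mathcal H^m$ with $\sum_i v_i=0$, let $q(v)$ be the infimum above under the constraints $\sum_j\pi_{ij}=v_i$. Then

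$$\sum_i\langle n_i,v_i\rangle=\sum_{i<j}\langle n_i-n_j,\pi_{ij}\rangle,$$

so $\sum_i\langle n_i,v_i\rangle\le q(v)$.

Conversely, $q$ is a continuous seminorm. By the Hahn–Banach theorem, some functional $(n_i)$ is dominated by $q$ and agrees with it at $v_i=x_{i+1}-x_i$. Testing it on vectors with two nonzero components gives $\|n_i-n_j\|\le\|x_i-x_j\|$. Since $\sum_i\langle x_i,v_i\rangle=-\frac12\sum_i\|v_i\|^2$, this proves (2.2).

The necessity of (2.1) follows from (2.2) and the cyclic monotonicity of $A-B$.

*Finite subsets.* Assume (2.1), and fix $n$ points $(x_i,a_i)$ of the graph. The admissible families with $b_1=0$ form a nonempty, convex, weakly compact set. For a doubly stochastic matrix $\sigma$, put

$$\Phi(b,\sigma)=\sum_{i,j}\sigma_{ij}\langle b_i-a_i,x_j-x_i\rangle .$$

Suppose that the entries of $\sigma$ are positive rationals with common denominator $N$. The directed multigraph with $N\sigma_{ij}$ edges from $i$ to $j$ has an Euler circuit. Apply (2.1) and (2.2) to this circuit. Admissible families take equal values at repeated points, so we obtain $\max_b\Phi(b,\sigma)\ge0$.

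By density, this holds for all $\sigma$. The minimax theorem provides one $b$ such that $\Phi(b,\sigma)\ge0$ for all $\sigma$. Taking permutation matrices shows that $\{(x_i,a_i-b_i)\}$ is cyclically monotone.

*The whole graph.* Fix a point $(x_1,a_1)$ of the graph. To each point $(x,a)$ of the graph attach the closed ball of radius $\|x-x_1\|/\lambda$ about $0$, with its weak topology. In the compact product of these balls, the admissibility and cyclic monotonicity constraints are closed. By the previous step they have the finite intersection property, so they have a common solution $b$.

By admissibility, $b$ depends only on $x$. It extends to a $\lambda$-cocoercive map $B$ on $\mathcal H$, and $A-B$ is cyclically monotone. ∎

## 3 The linear case and the Jacobian test

For a skew-adjoint operator $K$ with $2\lambda\|K\|\le1$, define

$$M_\lambda(K)=\frac1{2\lambda}\Big(I-\sqrt{I-4\lambda^2K^*K}\Big)\succeq\lambda K^*K .$$

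**Theorem 3.1** *A bounded linear operator $A=P+K$ is $\lambda$-split if and only if*

$$2\lambda\|K\|\le1\qquad\text{and}\qquad P\succeq M_\lambda(K). \tag{3.1}$$

*In that case one can take $B=M_\lambda(K)+K$, which is the Yosida approximation of index $\lambda$ of a bounded skew-adjoint operator.*

**Proof.** *Sufficiency.* For this $B$, the operator

$$I-2\lambda B=\sqrt{I-4\lambda^2K^*K}-2\lambda K \tag{3.2}$$

is orthogonal, because its two terms commute. Hence $\langle Bv,v\rangle=\lambda\|Bv\|^2$, while $A-B\succeq0$ is self-adjoint.

The self-adjoint part of $I-\lambda B$ is at least $I/2$, so $C=B(I-\lambda B)^{-1}$ is well defined and bounded. It is skew-adjoint, since $\langle Bv,v-\lambda Bv\rangle=0$. Finally, $B=C(I+\lambda C)^{-1}$.

*Necessity.* Let $A=\nabla f+B$, where $B$ may be nonlinear. Following Lindenstrauss [14], define $\bar Bv$ as the weak average of the bounded function $x\mapsto B(x+v)-B(x)$ for a translation-invariant mean on $\mathcal H$. Invariance makes $\bar B$ additive. Averaging gives $\|v-2\lambda\bar Bv\|\le\|v\|$ and shows that $A-\bar B$ is cyclically monotone.

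Thus $\bar B$ is linear, and $N=I-2\lambda\bar B$ is a contraction of the form $T-2\lambda K$, with $T$ self-adjoint and $T\succeq I-2\lambda P$. Now

$$T^2+4\lambda^2K^*K=\tfrac12(N^*N+NN^*)\preceq I .$$

This gives $2\lambda\|K\|\le1$. Operator monotonicity of the square root gives $T\preceq|T|\preceq\sqrt{I-4\lambda^2K^*K}$, and (3.1) follows. ∎

Yosida approximations of skew operators serve in [1, Remark 6.1] as a source of examples. By Theorem 3.1, they give all linear examples, up to the addition of convex gradients.

**Corollary 3.1** *Let $A:\mathcal H\to\mathcal H$ be of class $C^1$.*

*(i) If $A$ is locally $\lambda$-split, then every $A'(x)$ satisfies (3.1). In particular, (1.2) holds.*

*(ii) If $2\lambda\|K(x)\|<1$ and $P(x)\succeq M_\lambda(K(x))+\varepsilon I$ for some $\varepsilon>0$, then $A$ is $\lambda$-split near $x$.*

*(iii) If $K$ is constant and every $A'(x)$ satisfies (3.1), then $A$ is $\lambda$-split.*

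**Proof.** (i) Apply (2.1) to the polygon $(x+tv_i)$, divide by $t^2$ and let $t\to0$. This shows that $A'(x)$ satisfies (2.1). Now use Theorems 2.1 and 3.1.

(ii) Let $R=\sqrt{I-4\lambda^2K(x)^*K(x)}$ and $Q=P(x)-M_\lambda(K(x))-\eta R/(2\lambda)$. For small $\eta>0$ we have $Q\succeq0$. For $B=A-Q$, the operator

$$I-2\lambda B'(x)=(1-\eta)R-2\lambda K(x)$$

has norm less than $1$. Hence $B$ is $\lambda$-cocoercive on a ball about $x$.

(iii) The Jacobians of $A-M_\lambda(K)-K$ are self-adjoint and positive semidefinite. ∎

## 4 Local and global splittings

### 4.1 Rigidity

The constancy of the curl in Corollary 3.1(iii) turns out to be necessary in the following sense.

**Theorem 4.1** *Let $A_0:\mathbb R^n\to\mathbb R^n$ be a $C^1$ field whose curl satisfies $2\lambda\|K(x)\|<1$ for all $x$. Let $\mathcal L$ be the set of locally $\lambda$-split $C^1$ operators with curl $K$.*

*(i) Every element of $\mathcal L$ is $\lambda$-split if and only if $K$ is constant.*

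*(ii) If $A_0$ has compact support and $K\not\equiv0$, then for every $\eta>0$ some Lipschitz continuous element of $\mathcal L$ is not $\eta$-split.*

The proof uses a one-sided Lusin-type lemma, in the spirit of Alberti [3].

**Lemma 4.1** *Let $H$ be a continuous field of symmetric matrices on $\mathbb R^n$, and let $R,\varepsilon>0$. There is $g\in C^\infty(\mathbb R^n)$ such that $\nabla^2g\succ H$ everywhere, and $\nabla^2g\preceq H+4\varepsilon I$ on $\{\|x\|\le R\}$ outside a set of measure at most $\varepsilon$. If $H$ is bounded, $\nabla^2g$ can be taken bounded.*

**Proof.** Tile $\mathbb R^n$ by cubes with vertices in $\rho\mathbb Z^n$, and retain those whose concentric double meets $\{\|x\|\le R+1\}$. Take $\rho$ so small that $H$ oscillates by at most $\varepsilon$ on each of these doubles. To a retained cube with center $c_\alpha$, attach a quadratic function $q_\alpha$ with Hessian $H(c_\alpha)+3\varepsilon I$.

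Let $W=\rho\mathbb Z+[-\kappa,\kappa]$, with $0<\kappa<\rho/4$. Mollify the indicator functions of the grid intervals with a kernel supported in $[-\kappa,\kappa]$. Their products form a partition of unity $(\chi_\alpha)$. Put $g_0=\sum_\alpha\chi_\alpha q_\alpha$, summing over the retained cubes.

The derivatives of $\chi_\alpha$ involving the variable $x_i$ vanish unless $x_i\in W$. Consequently, for some constant $C$ and all $\|x\|\le R+1$,

$$\langle(\nabla^2g_0-H)(x)v,v\rangle\ge2\varepsilon\|v\|^2-C\|v\|\Big(\sum_{i:\,x_i\in W}v_i^2\Big)^{1/2}.$$

Choose a smooth $\psi$ with $0\le\psi''\le1$, such that $\psi''=1$ on $W$ and $\psi''=0$ outside $W'=\rho\mathbb Z+[-2\kappa,2\kappa]$. Then

$$g_1=g_0+\frac{C^2}{4\varepsilon}\sum_i\psi(x_i)$$

satisfies $\nabla^2g_1\succeq H+\varepsilon I$ on this ball. At the points of the ball with no coordinate in $W'$, we have $\nabla^2g_1\preceq H+4\varepsilon I$. The other points have measure at most $\varepsilon$ if $\kappa$ is small.

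Finally, add $\vartheta(\|x\|^2)$, where $\vartheta$ is smooth, convex, nondecreasing, zero on $[0,R^2]$, and satisfies

$$2\vartheta'(\|x\|^2)>\|H(x)\|+\|\nabla^2g_1(x)\|\qquad\text{for }\|x\|\ge R+1 .$$

If $H$ is bounded, take $\vartheta'$ eventually constant. ∎

**Proof of Theorem 4.1.** If $K$ is constant, apply Corollary 3.1(i) and (iii). The other assertions rest on the following construction.

*A limit operator.* Let $P_0$ be the symmetric part of $A_0'$. Apply Lemma 4.1 with $H=M_\lambda(K)-P_0$, $R=j$ and $\varepsilon=1/j$, and set $A_j=A_0+\nabla g_j$. By Corollary 3.1(ii), $A_j\in\mathcal L$. The symmetric parts $P_j$ of $A_j'$ converge to $M_\lambda(K)$ locally in measure.

Suppose that $A_j=\nabla f_j+B_j$ for every $j$, with $f_j$ convex, $B_j$ $\eta$-cocoercive and $B_j(0)=0$. Almost everywhere, $B_j'$ has skew part $K$, symmetric part at most $P_j$, and norm at most $1/\eta$. By bounded convergence, for every $v$,

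$$\big\langle(B_j'-M_\lambda(K))v,v\big\rangle_+\to0\quad\text{in }L^1_{\rm loc}.$$

A subsequence of $(B_j)$ converges locally uniformly, with weak-$*$ convergence of the derivatives. Its limit $B$ is $\eta$-cocoercive and satisfies

$$B'=T+K,\qquad T=T^*,\qquad 0\preceq T\preceq M_\lambda(K)\quad\text{a.e.} \tag{4.1}$$

*Proof of (i).* Take $\eta=\lambda$. Almost every $B'(x)$ is $\lambda$-cocoercive, so Theorem 3.1 forces $T=M_\lambda(K)$. Thus $B$ is $C^1$, and by (3.2) the Jacobian of $I-2\lambda B$ is everywhere orthogonal. Such a map is a local isometry, hence affine. Therefore $K$ is constant.

*Proof of (ii).* Here $H$ is bounded, so each $A_j$ can be taken Lipschitz continuous. If all were $\eta$-split, (4.1) would give $B'=0$ outside a ball. Since $K\not\equiv0$ implies $n\ge2$, the map $B$ would equal a constant $c$ there. For each $x$, monotonicity would give $\langle B(x)-c,x-y\rangle\ge0$ for all large $y$. Hence $B\equiv c$ and $K\equiv0$, a contradiction. ∎

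### 4.2 An operator with no global splitting

**Theorem 4.2** *Let $g(x)=\sqrt{e^{-2x_1}+x_2^2}$, and let $A_0$ be a smooth compactly supported field on $\mathbb R^2$ that is not a gradient. Given $\lambda>0$, the operator $A=\nabla g+tA_0$ is locally $\lambda$-split for all small $t>0$. It is not $\eta$-split for any $\eta>0$.*

**Proof.** We have

$$\nabla^2g=\frac{e^{-2x_1}}{g^3}\begin{pmatrix}e^{-2x_1}+2x_2^2&x_2\\x_2&1\end{pmatrix}\succ0 .$$

The first assertion follows from Corollary 3.1(ii) and the compactness of the support of $A_0$.

Suppose that $A=\nabla f+B$, with $f$ convex and $B=(B_1,B_2)$ $\eta$-cocoercive. Along a line $x_1=r$ missing the support of $A_0$, the monotonicity of $B$ and $A-B$ gives

$$0\le\frac{d}{ds}B_2(r,s)\le\min\{1/\eta,\ e^{-2r}|s|^{-3}\}\quad\text{for a.e. }s .$$

Hence the limits $m_\pm(r)=B_2(r,\pm\infty)$ are finite, and $m_+(r)-m_-(r)\to0$ as $r\to+\infty$.

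For any $x$, cocoercivity between $x$ and $(r,s)$ gives, after completing a square,

$$\big(B_2(r,s)-B_2(x)\big)(s-x_2)\ge-\frac{(r-x_1)^2}{4\eta}.$$

Letting $s\to\pm\infty$ yields $m_-(r)\le B_2(x)\le m_+(r)$. Thus $B_2$ is constant. Cocoercivity along vertical lines then shows that $B_1$ depends only on $x_1$. So $B$ is a gradient, and so is $A_0$, a contradiction. ∎

## 5 The dynamic (DINAM) without a global splitting

In Sections 5 and 6 we assume:

* (H1) $A:\mathcal H\to\mathcal H$ is $C^1$ and Lipschitz continuous on bounded sets;
* (H2) inequality (1.2) holds for some $\lambda>0$;
* (H3) $\gamma>0$, $\beta\ge0$, and $S=A^{-1}(0)$ is nonempty.

In particular, $A$ is monotone. The operator of Theorem 4.2 satisfies these assumptions after subtraction of $A(0)$.

### 5.1 Lyapunov analysis

We replace $f$ by the potential of the Poincaré lemma, based at a solution. It need not be convex.

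**Lemma 5.1** *Suppose that $A(0)=0$, and set $\phi(x)=\int_0^1\langle A(sx),x\rangle\,ds$. Then $0\le\phi(x)\le\langle A(x),x\rangle$ and, for all $x,d\in\mathcal H$,*

$$\langle A(x),x+d\rangle\ge\langle\nabla\phi(x),d\rangle-\frac1{3\lambda}\|d\|^2. \tag{5.1}$$

**Proof.** The bounds on $\phi$ follow from monotonicity. Differentiating $\phi$ and using $A(x)=\int_0^1\frac{d}{ds}(sA(sx))\,ds$, we find

$$A(x)-\nabla\phi(x)=\int_0^1 2sK(sx)x\,ds .$$

By the Cauchy–Schwarz inequality and (1.2),

$$\|A(x)-\nabla\phi(x)\|^2\le\frac43\int_0^1\|K(sx)x\|^2ds\le\frac4{3\lambda}\langle A(x),x\rangle .$$

Young's inequality gives (5.1). ∎

**Theorem 5.1** *Assume (H1)–(H3) and $\frac34\lambda\gamma^2+\gamma\beta>1$. Then every trajectory of (DINAM) is global, and:*

*(i) $x(t)$ converges weakly to an element of $S$;*

*(ii) $\int_0^{+\infty}\|\dot x(t)\|^2dt<+\infty$;*

*(iii) $\dot x(t)\to0$ and $A(x(t))\to0$ strongly.*

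**Proof.** *The energy.* In the variables $(x,\dot x+\beta A(x))$, the dynamic is a first-order system that is Lipschitz continuous on bounded sets. This gives local existence and uniqueness.

Take $p\in S$ and translate it to $0$. Set $r=\frac32\lambda\gamma$, $c=\beta+r$, $y=A(x)$ and

$$E=\frac\gamma2\|x\|^2+\langle x,\dot x\rangle+\frac c2\|\dot x\|^2+\beta\langle y,x\rangle+r\phi(x).$$

We have

$$\langle y+\beta\dot y,x+c\dot x\rangle=\langle y,x+r\dot x\rangle+\beta\frac{d}{dt}\langle y,x\rangle+c\beta\langle\dot y,\dot x\rangle,$$

and the last term is nonnegative. Take the scalar product of (DINAM) with $x+c\dot x$, and use (5.1) with $d=r\dot x$. This gives

$$\dot E+\delta\|\dot x\|^2\le0,\qquad \delta=c\gamma-1-\frac{r^2}{3\lambda}=\frac34\lambda\gamma^2+\gamma\beta-1>0 .$$

*Estimates.* Since $c\gamma>1$, the quadratic part of $E$ is positive definite. Hence $x$ and $\dot x$ are bounded, the trajectory is global, and (ii) holds.

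By (H1), $\|\dot y\|\le C\|\dot x\|$ and $\ddot x$ is bounded. Therefore $\dot x\to0$ and $\dot y\to0$. Integrating (DINAM) over $[t,t+1]$ now gives $y\to0$.

*Convergence.* The energy converges, and $E-\frac\gamma2\|x\|^2\to0$ by Lemma 5.1. Since $p\in S$ was arbitrary, Opial's argument gives (i). ∎

### 5.2 The sharp condition

**Theorem 5.2** *Assume (H1)–(H3), with $A$ globally Lipschitz continuous. Assume also one of the following:*

*(a) $\gamma\beta\ge1-1/\sqrt2$;*

*(b) $A=\nabla f+B$, where $B$ is monotone, $f$ is $C^2$, and $\nabla^2f(x)\succeq\lambda K(x)^*K(x)$ for all $x$.*

*Then the conclusions of Theorem 5.1 hold whenever*

$$\lambda\gamma^2+\gamma\beta>1. \tag{5.2}$$

*Conversely, if $\lambda\gamma^2+\gamma\beta<1$, then (DINAM) has a nonconstant periodic trajectory for some $\lambda$-cocoercive linear operator on $\mathbb R^2$.*

In case (b), the curvature of $f$ replaces the cocoercivity of $B$. For $\beta=0$, the resulting constant is that of [7].

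We need two integral inequalities. Below, $\hat u$ denotes the unitary Fourier transform, with values in the complexification of $\mathcal H$.

**Lemma 5.2** *Let $A$ be $C^1$ and globally Lipschitz continuous, with $A(0)=0$, and let $b>0$. The inequality*

$$\operatorname{Re}\int\langle\widehat{A(u)},\mu\hat u\rangle\,d\omega\ge-\frac{b^2}{\lambda}\int\nu\,\omega^2\|\hat u\|^2d\omega,\qquad u\in H^1(\mathbb R;\mathcal H), \tag{5.3}$$

*holds in each of the following cases:*

*(i) under (1.2), with $\mu=z^2$ and $\nu=1/(2\operatorname{Re}z-1)$, where $z=\frac12+\sqrt{\frac14+ib\omega}$;*

*(ii) under hypothesis (b), with $\mu=1+2ib\omega$ and $\nu=1$.*

*In both cases, $\operatorname{Re}\mu\ge1$ and $|\mu-1|\le2b|\omega|$.*

**Proof.** Put $a=\operatorname{Re}z$. The identity $z(z-1)=ib\omega$ gives

$$a\ge1,\qquad b^2\omega^2=a(a-1)(2a-1)^2,\qquad z^2=a+i\frac{2ab\omega}{2a-1}. \tag{5.4}$$

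It also gives $|z^2-1|\le|z-1|+b|\omega|\le2b|\omega|$. This proves the last assertion.

Both sides of (5.3) are therefore continuous on $H^1$, so we may assume that $\hat u$ has compact support. For the surfaces $U(s,t)$ used below, put $\Gamma(U)=\int\langle A(U),U_t\rangle\,dt$. Integration by parts in $t$ gives

$$\frac{d}{ds}\Gamma(U)=2\int\langle K(U)U_s,U_t\rangle\,dt. \tag{5.5}$$

(i) For $0<s\le1$, define $U$ by $\hat U(s,\omega)=s^{z(\omega)}\hat u(\omega)$. Then $U_{ss}=bs^{-2}U_t$. Set

$$\Phi(s)=\int\Big\langle A(U),U_s+\frac bsU_t\Big\rangle dt .$$

The second factor has Fourier transform $s^{z-1}z^2\hat u$. Hence $\Phi(0+)=0$, and $\Phi(1)$ is the left side of (5.3). By (5.5), the equation for $U$ and (1.2),

$$\Phi'(s)=\int\Big(\langle A'(U)U_s,U_s\rangle+\frac{2b}s\langle K(U)U_s,U_t\rangle\Big)dt\ge-\frac{b^2}{\lambda s^2}\int\|U_t\|^2dt .$$

Integrate in $s$, using $\int_0^1s^{2a-2}ds=\nu$.

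(ii) Moving a constant into $B$, we may assume that $f(0)=0$ and $\nabla f(0)=B(0)=0$. Note that $0\preceq\nabla^2f\preceq P$, so $\nabla^2f$ is bounded. We use two surfaces.

First take $U=su$. By (5.5), the derivative in $s$ of $\int(\langle\nabla f(U),U\rangle-f(U))\,dt+b\Gamma(U)$ equals

$$s\int\big(\langle\nabla^2f(U)u,u\rangle+2b\langle K(U)u,\dot u\rangle\big)dt\ge-\frac{sb^2}\lambda\|\dot u\|_{L^2}^2 .$$

Therefore

$$\int\big(\langle\nabla f(u),u\rangle-f(u)\big)dt+b\Gamma(u)\ge-\frac{b^2}{2\lambda}\|\dot u\|_{L^2}^2. \tag{5.6}$$

Next let $U_s=U_{tt}$ with $U(0,\cdot)=u$. Then

$$\frac{d}{ds}\Big(\int f(U)\,dt+b\Gamma(U)\Big)=-\int\big(\langle\nabla^2f(U)U_t,U_t\rangle+2b\langle K(U)U_t,U_{tt}\rangle\big)dt\le\frac{b^2}\lambda\|U_{tt}\|_{L^2}^2 .$$

As $s\to+\infty$, $U\to0$ in $H^1$. Moreover, $\int_0^\infty\|U_{tt}\|_{L^2}^2ds=\frac12\|\dot u\|_{L^2}^2$. Hence

$$\int f(u)\,dt+b\Gamma(u)\ge-\frac{b^2}{2\lambda}\|\dot u\|_{L^2}^2. \tag{5.7}$$

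Add (5.6) and (5.7), and use $\langle B(u),u\rangle\ge0$. ∎

**Proof of Theorem 5.2.** Rescaling time replaces $(A,\lambda,\gamma,\beta)$ by $(A/\gamma^2,\lambda\gamma^2,1,\gamma\beta)$. We may thus assume that $\gamma=1$ and, by translation, that $A(0)=0$. Theorem 5.1 covers $\beta\ge1$. So let $b=1-\beta$, with $0<b<\lambda$.

*The frequency inequality.* Take $(\mu,\nu)$ from Lemma 5.2(i) in case (a), and from Lemma 5.2(ii) in case (b). Set

$$G(\omega)=\frac{i\omega(1+i\omega)}{1+i\beta\omega}=\frac{-b\omega^2+i\omega(1+\beta\omega^2)}{1+\beta^2\omega^2},\qquad Q=\operatorname{Re}(\bar\mu G).$$

In case (b),

$$Q=b\omega^2\,\frac{1+2\beta\omega^2}{1+\beta^2\omega^2}\ge b\omega^2 .$$

In case (a), (5.4) gives

$$Q=b\nu\omega^2\Big(1+\frac{\beta(2a-\beta)\omega^2-(a-1)(2a-1)}{1+\beta^2\omega^2}\Big).$$

Here $\beta(2a-\beta)\ge1-b^2\ge b^2$ by (a), and $b^2\omega^2\ge(a-1)(2a-1)$ by (5.4). Thus $Q\ge b\nu\omega^2$. Moreover, $Q/\omega^2\to b/\beta$ as $|\omega|\to\infty$.

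In both cases there is therefore $\delta>0$ such that

$$Q-\frac{b^2}\lambda\nu\omega^2\ge\Big(1-\frac b\lambda\Big)Q\ge\delta\omega^2. \tag{5.8}$$

*An a priori estimate.* Let $0<\varepsilon\le1$, $\tau\in[0,1]$ and $F=\tau A+\varepsilon I$. For an input $e\in L^2$ vanishing for $t\le-1$, consider

$$\dot u=v-\beta(F(u)-e),\qquad \dot v=-v-b(F(u)-e),\qquad u=v=0\ \text{ for }t\le-1. \tag{5.9}$$

Suppose that $u\in L^2$. Then $u,v\in H^1$ and $\widehat{F(u)}=\hat e-G\hat u$. Lemma 5.2 applies to $\tau A$ with the same $\lambda$. Together with (5.8), it gives

$$\delta\|\dot u\|_{L^2}^2+\varepsilon\|u\|_{L^2}^2\le\int\langle e,u\rangle\,dt+2\|e\|_{L^2}\|\dot u\|_{L^2}. \tag{5.10}$$

In particular, $\|u\|_{L^2}\le C_\varepsilon\|e\|_{L^2}$, with $C_\varepsilon$ independent of $\tau$.

*Continuation.* Call $\tau$ stable if $u\in L^2$ for every such input. The value $\tau=0$ is stable, since (5.9) is then linear with characteristic polynomial $s^2+(1+\beta\varepsilon)s+\varepsilon$.

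Let $\tau$ be stable, and let $|\tau'-\tau|\,C_\varepsilon\operatorname{Lip}(A)\le\frac12$. Up to any time $T$, the solution $u$ for $\tau'$ coincides with the solution for $\tau$ with input $(e-(\tau'-\tau)A(u))\mathbf 1_{t\le T}$. Hence

$$\|u\|_{L^2(-\infty,T)}\le C_\varepsilon\|e\|_{L^2}+\tfrac12\|u\|_{L^2(-\infty,T)} .$$

So $\tau'$ is stable. After finitely many steps, $\tau=1$ is stable.

*Removing $\varepsilon$.* Let $x$ be a trajectory of (DINAM). Let $x_\varepsilon$ be the trajectory for $F=A+\varepsilon I$ with the same Cauchy data. Extend $x_\varepsilon$ to a $C^1$ function $u$ on $\mathbb R$, using on $t\le0$ a fixed smooth function that vanishes for $t\le-1$. The residual

$$\rho=\ddot u+\dot u+F(u)+\beta\frac{d}{dt}F(u)$$

is supported in $[-1,0]$ and bounded independently of $\varepsilon$.

Let $e$ solve $\beta\dot e+e=\rho$ and vanish for $t\le-1$. Then $u$ and $v=\dot u+\beta(F(u)-e)$ solve (5.9). The input $e$ decays exponentially, uniformly in $\varepsilon$, and $\|u(t)\|\le\sqrt{t+1}\,\|\dot u\|_{L^2}$. Thus (5.10) bounds $\|\dot u\|_{L^2}$ independently of $\varepsilon$. Since $x_\varepsilon\to x$ in $C^1$ on bounded intervals, we obtain $\dot x\in L^2$.

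*Convergence.* Put $y=A(x)$ and $v=\dot x+\beta y$. Then $\dot y\in L^2$, and

$$\dot v=-v-by=-\dot x-y .$$

The relation $\ddot v+\dot v=-b\dot y$ gives $\dot v\in L^2$. Hence $y,v\in H^1(0,+\infty)$, so $y$, $v$ and $\dot x$ tend to zero. For $p\in S$,

$$\frac12\frac{d}{dt}\|x-p+v\|^2=-\langle y,x-p+v\rangle\le\|y\|\,\|v\|\in L^1 .$$

Thus $\|x-p\|$ converges, and Opial's argument applies.

*Sharpness.* On $\mathbb C=\mathbb R^2$, the curve $e^{i\omega t}$ solves (DINAM) when $A$ is multiplication by $\zeta=-i\omega(\gamma+i\omega)/(1+i\beta\omega)$. The cocoercivity constant of this operator is

$$\operatorname{Re}\frac1\zeta=\frac{1-\gamma\beta}{\gamma^2+\omega^2}.$$

If $\lambda\gamma^2+\gamma\beta<1$, this exceeds $\lambda$ for small $\omega>0$. ∎

**Remark 5.1** The condition $\lambda\gamma^2>1+\gamma\beta$ of [1, 2] implies (5.2). It also implies the condition of Theorem 5.1 as soon as $\gamma\beta\ge1/7$. In that range we weaken both the structural and the numerical hypothesis, at the price of assuming that $A$ is $C^1$.

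## 6 The inertial proximal algorithm

### 6.1 Lyapunov analysis

For $\beta,h>0$, introduce the arithmetic and logarithmic means of $\beta$ and $\beta+h$:

$$\bar\beta=\beta+\frac h2,\qquad \ell=\frac{h}{\log(1+h/\beta)}\le\bar\beta .$$

**Theorem 6.1** *Assume (H1)–(H3) and $\beta>0$. Suppose that*

$$\gamma\bar\beta>1\qquad\text{or}\qquad\frac34\lambda\gamma^2>\frac{\bar\beta}{\ell}\Big(1-\frac{\gamma\bar\beta}2\Big). \tag{6.1}$$

*Then every sequence generated by (DINAAM) satisfies:*

*(i) $(x_k)$ converges weakly to an element of $S$;*

*(ii) $\sum_k\|x_k-x_{k-1}\|^2<+\infty$ and $\sum_k\|A(x_k)\|^2<+\infty$.*

**Proof.** *A change of variables.* Translate a point $p\in S$ to $0$, and write $Dx_k=(x_k-x_{k-1})/h$. The algorithm reads

$$D^2x_k+\gamma Dx_k+(1+\beta D)A(x_k)=0,\qquad k\ge2 .$$

We pass to a form with implicit damping, of the kind studied in [4]. Set $w_0=x_0$ and $d_0=0$. For $k\ge1$, define $w_k$ and $d_k=Dw_k$ by $x_k=w_k+\beta d_k$. Then

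$$\rho_k:=Dd_k+\gamma d_k+A(x_k) \tag{6.2}$$

satisfies $(1+\beta D)\rho_k=0$ for $k\ge2$. Hence $\rho_k$ decays geometrically.

*The discrete energy.* Fix $r>0$ and put $\theta=r/(r+\ell)$. As $\sigma$ runs over $[\beta,\beta+h]$, the point $\xi=\theta(x_k-\sigma d_k)$ runs from $\theta w_k$ to $\theta w_{k-1}$. Moreover,

$$x_k-\xi=(1-\theta)x_k+\theta\sigma d_k=\frac\ell r\Big(\xi+\frac{r\sigma}\ell d_k\Big).$$

Monotonicity and (5.1) give

$$\langle A(x_k),x_k-\xi\rangle\ge\langle A(\xi),x_k-\xi\rangle\ge\sigma\langle\nabla\phi(\xi),d_k\rangle-\frac{r\sigma^2}{3\lambda\ell}\|d_k\|^2 .$$

Multiply by $(r+\ell)/\sigma$ and average over $\sigma$. The average of $1/\sigma$ is $1/\ell$, so

$$\langle A(x_k),x_k+rd_k\rangle\ge\frac{r+\ell}\theta D\big[\phi(\theta w_k)\big]-\frac{\bar\beta r(r+\ell)}{3\lambda\ell}\|d_k\|^2. \tag{6.3}$$

Let $c=\beta+r$, so that $x_k+rd_k=w_k+cd_k$. We also have

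$$\begin{aligned}
\langle Dd_k,w_k\rangle&=D\langle d_k,w_k\rangle-\langle d_{k-1},d_k\rangle\ge D\big[\langle d_k,w_k\rangle+\tfrac h2\|d_k\|^2\big]-\|d_k\|^2,\\
\langle Dd_k,d_k\rangle&\ge\tfrac12D\|d_k\|^2,\\
\langle d_k,w_k\rangle&=\tfrac12D\|w_k\|^2+\tfrac h2\|d_k\|^2 .
\end{aligned}$$

Define

$$E_k=\frac\gamma2\|w_k\|^2+\langle w_k,d_k\rangle+\frac{c+h}2\|d_k\|^2+\frac{r+\ell}\theta\phi(\theta w_k).$$

Take the scalar product of (6.2) with $w_k+cd_k$. The preceding relations yield

$$DE_k+\delta\|d_k\|^2\le\langle\rho_k,w_k+cd_k\rangle,\qquad \delta=\gamma(\bar\beta+r)-1-\frac{\bar\beta r(r+\ell)}{3\lambda\ell}. \tag{6.4}$$

If $\gamma\bar\beta>1$, then $\delta>0$ for small $r$. Otherwise take $r=2/\gamma-\bar\beta$. Then

$$r(r+\ell)\le r(r+\bar\beta)=\frac4{\gamma^2}\Big(1-\frac{\gamma\bar\beta}2\Big),$$

and (6.1) gives $\delta>0$.

*Estimates.* Since $\delta>0$, we have $\gamma(c+h)>1$. Thus $E_k$ dominates a positive multiple of $\|w_k\|^2+\|d_k\|^2$. By (6.4),

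$$\sqrt{E_k}\le\sqrt{E_{k-1}}+C\|\rho_k\|,$$

so $(E_k)$ is bounded. Summing (6.4) gives $\sum_k\|d_k\|^2<+\infty$. Assertion (ii) follows from $x_k=w_k+\beta d_k$ and (6.2).

*Convergence of $(x_k)$.* The bounded sequence $z_k=\gamma w_k+d_k=\gamma x_k+(1-\gamma\beta)d_k$ satisfies $Dz_k=\rho_k-A(x_k)$. By monotonicity,

$$\tfrac12D\|z_k\|^2\le\langle\rho_k,z_k\rangle+|1-\gamma\beta|\,\|A(x_k)\|\,\|d_k\| .$$

The right side is summable. Hence $\|z_k\|$ converges, and so does $\|x_k\|$. Since $p\in S$ was arbitrary, Opial's argument gives (i). ∎

### 6.2 Estimating the time step

Condition (6.1) involves no Lipschitz constant of $A$. It holds for all sufficiently small $h$ if $\frac34\lambda\gamma^2+\frac12\gamma\beta>1$.

The ratio $\bar\beta/\ell$ increases with $h/\beta$ and equals $\frac32\log2$ at $h=\beta$. Consequently, every $h\le\beta$ is admissible when $\lambda\gamma^2\ge2\log2\approx1.39$.

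## 7 Illustrations

**Example 7.1** Example 6.1 of [1] concerns

$$A=\begin{pmatrix}0&0\\0&100\end{pmatrix}+\frac1{26}\begin{pmatrix}5&-1\\1&5\end{pmatrix},$$

which is split there with $\lambda=5$. Here $\|K\|=1/26$ and $M_{13}(K)=I/26\preceq P$. By Theorem 3.1, the best constant among all splittings, linear or not, is $\lambda=13$. It is attained by

$$B=\frac1{26}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

For $\beta=1/2$, this change of splitting alone relaxes the condition of [1] from $\gamma>0.5$ to $\gamma>0.298$.

**Example 7.2** Let $\mathcal K(u,v)$ be a $C^2$ function on $\mathbb R^n\times\mathbb R^m$ that is $\sigma$-strongly convex in $u$ and $\sigma$-strongly concave in $v$. Suppose that $\|\nabla^2_{uv}\mathcal K\|\le\kappa$. The saddle operator $A=(\nabla_u\mathcal K,-\nabla_v\mathcal K)$ has $P\succeq\sigma I$ and $\|K\|\le\kappa$.

Theorems 5.1 and 6.1 therefore apply with $\lambda=\sigma/\kappa^2$. No splitting has to be found, and the blocks $\nabla^2_{uu}\mathcal K$ and $\nabla^2_{vv}\mathcal K$ may be unbounded.

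## 8 Conclusion, perspectives

Inequality (2.1) characterizes the sums of a convex gradient and a $\lambda$-cocoercive operator. Unlike membership in either of the two classes, this property cannot be checked locally. For the methods that use only the sum, a local hypothesis is nevertheless enough, under the damping conditions of Sections 5 and 6.

We have not determined the optimal constant for general locally split operators when $\gamma\beta<1-1/\sqrt2$. In that range, our results place the critical value of $\lambda\gamma^2$ between $1-\gamma\beta$ and $\frac43(1-\gamma\beta)$. We have not treated equality in (5.2), and we do not claim that (6.1) is optimal. An extension of Sections 5 and 6 to set-valued operators would allow constraints and is a natural next step.
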